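# The Cost of a Large Proximal Parameter in a Simple Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Pu's alternating direction method for monotone linear variational inequalities has a parameter $\mu$ that must exceed a matrix norm. The standard analysis gives an iteration bound proportional to $\mu^2$. We study the true growth in $\mu$ for fixed data. When the simple set is the nonnegative orthant, $O(\mu^\alpha\log(2/\varepsilon))$ iterations give accuracy $\varepsilon$. Here $\alpha$ is $1-1/(2\nu)$, $1$ or $2$ according to an eigenvector test, and $\nu$ is an observability index. If the problem matrix is positive definite or the feasible set is bounded, the exponent is attained for suitable data vectors and a suitable starting point. When the simple set is the whole space, the constraints have rank at least two and there is no undamped oscillation, the iteration count is bounded in $\mu$ for almost every starting point.

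**Key words** alternating direction method, linear variational inequality problem, iteration complexity, observability index

## 0 Introduction

Let $H\in\mathbf R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $c\in\mathbf R^n$. The linear variational inequality problem asks for $x^*\in S$ with
$$(x-x^*)^T(Hx^*+c)\ge0\quad\forall x\in S,\qquad S=\{x\in K\mid Ax=b\},\tag{1}$$
where $A\in\mathbf R^{m\times n}$. In this paper the simple set $K$ is $\mathbf R^n_+$ or $\mathbf R^n$. Introduce a multiplier $y$, and put $u=[x;y]$, $\Omega=K\times\mathbf R^m$ and $G=H+A^TA$. The primal-dual solutions are the points $u^*\in\Omega$ with $(u-u^*)^T\Phi(u^*)\ge0$ for all $u\in\Omega$, where
$$\Phi(u)=Mu+\begin{pmatrix}c-A^Tb\\-b\end{pmatrix},\qquad M=\begin{pmatrix}G&-A^T\\A&0\end{pmatrix}.\tag{2}$$
Their set $\Omega^*$ is assumed to be nonempty.

Following He and Zhou [2] and Han and Lo [3], Pu [1] gave a method for this problem that uses only matrix-vector products and projections onto $K$. It converges for every $\mu>\|G\|$, and the experiments in [1] use the generous value $\mu=30\|G\|$. What does it cost to take $\mu$ too large?

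The method is of projection and contraction type. For such methods, linear convergence under error bounds is known [4,5], as are $O(1/t)$ rates [6] and a general theory with nonsymmetric kernels [7]. In the linear convergence arguments the computed stepsize is replaced by a uniform lower bound. Here that bound has order $1/\mu$, which leads to $O(\mu^2\log(2/\varepsilon))$ iterations. For strongly convex problems, the exponential stability theorem of Qu and Li [8] gives order $\mu$ for primal-dual gradient steps of size $1/\mu$. No method can do better than order $\mu$ with steps of that size.

We show that Pu's stepsize usually does better. On the orthant we obtain an exponent $\alpha$ (Theorem 1), which is sharp in the worst case if $H$ is positive definite or $S$ is bounded (Theorem 2). For almost all pairs $(H,A)$ with $H$ positive definite it equals $1-1/(2\lceil n/m\rceil)$. For $K=\mathbf R^n$ and $\operatorname{rank}A\ge2$, in the absence of undamped oscillations, the method converges from almost every point even with $\mu=\infty$ (Theorem 3). We know of no earlier bound that is sublinear in $\mu$.

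Several ideas come from elsewhere. The slow phases of the method resemble the intermittency of Pomeau and Manneville [9]. An index of observability type governs the short-time decay of dissipative linear systems [10]. Lemmas 1–3 are discrete counterparts of the van der Corput sublevel estimate (see [11]) and of the switching bounds of Sussmann [12] and Shen [13]. Theorem 3 pulls back null sets as in [14], but its bad fixed points have derivative $I$, so the stable manifold argument is not available.

## 1 The Algorithm and Its Stepsize

**Algorithm** (Pu [1]). Fix $0<\tau<2$ and $\mu>\|G\|$, and let $B=\mu I-G$. From $u^k\in\Omega\setminus\Omega^*$ compute
$$\bar x^k=P_K[x^k-\Phi_x(u^k)/\mu],\qquad d^k=[B(x^k-\bar x^k);\,A\bar x^k-b],$$
$$h_k=\tau\,\frac{(x^k-\bar x^k)^TB(x^k-\bar x^k)+\|A\bar x^k-b\|^2}{\|d^k\|^2},\qquad u^{k+1}=P_\Omega[u^k-h_kd^k].\tag{3}$$

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Let
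$$t_k=\sum_{l<k}h_l,\qquad D_k=\operatorname{dist}(u^k,\Omega^*),\qquad N_\mu(u^0,\varepsilon)=\min\{k\mid D_k\le\varepsilon\}.$$
Throughout, $\mu\ge\mu_0:=1+4\|M\|^2$, $0<\varepsilon\le1$, and $u^0$ ranges over a fixed bounded subset of $\Omega$. The letter $C$ denotes positive constants that depend only on the data, $\tau$ and this subset.

Put $g^k=\mu(x^k-\bar x^k)$, $r^k=Ax^k-b$ and $e^k=[g^k;r^k]$. Thus $g_i^k=\min(\mu x_i^k,\Phi_i(u^k))$ if $K=\mathbf R^n_+$, and $e^k=\Phi(u^k)$ if $K=\mathbf R^n$. We have
$$d^k=e^k-\mu^{-1}M[g^k;0],\qquad \tfrac12\|e^k\|\le\|d^k\|\le\tfrac32\|e^k\|.\tag{4}$$
The numerator in (3) equals $\mu^{-1}g^T(I-G/\mu)g+\|r-Ag/\mu\|^2$. Since $\mu\ge\mu_0$, it lies between $\frac14$ and $2$ times $\|e\|^2/\mu+\|r\|^2$. Therefore
$$\frac\tau9\Big(\frac1\mu+\frac{\|r^k\|^2}{\|e^k\|^2}\Big)\le h_k\le16\Big(\frac1\mu+\frac{\|r^k\|^2}{\|e^k\|^2}\Big)\le32.\tag{5}$$
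So a step is short only when the iterate is nearly feasible.

By (4), Theorem 1 of [1] gives
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\frac{2-\tau}{4\tau}h_k^2\|e^k\|^2\qquad\forall u^*\in\Omega^*.\tag{6}$$
Robinson's theorem [15] implies that a piecewise affine map $E$ with a zero satisfies $\operatorname{dist}(u,E^{-1}(0))\le C\|E(u)\|$ on bounded sets. For $E(u)=u-P_\Omega[u-\Phi(u)]$ we have $\|E(u^k)\|\le\|e^k\|$, and hence
$$D_k\le C\|e^k\|.\tag{7}$$
Using only $h_k\ge\tau/(9\mu)$ in (6), we get the standard bound
$$N_\mu(u^0,\varepsilon)\le C\mu^2\log(2/\varepsilon).\tag{8}$$

We now define the exponent. For $J\subset\{1,\dots,n\}$, let $H_J$ and $G_J$ be the principal submatrices, $A_J$ the column submatrix, and $M_J$ the matrix (2) formed from them. Call $\lambda\in\mathbf C$ a *hidden eigenvalue on $J$* if
$$H_J\xi=\lambda\xi,\qquad A_J\xi=0$$
for some complex $\xi\ne0$. The subspace $\bigcap_{l\ge0}\ker(A_JH_J^l)$ is $H_J$-invariant, so it is trivial exactly when $J$ has no hidden eigenvalue (the Hautus test). If no $J$ has one, let $\nu\le n$ be the least integer such that $\bigcap_{l<\nu}\ker(A_JH_J^l)=\{0\}$ for all $J$. Define
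$$\alpha=\begin{cases}1-\dfrac1{2\nu},&\text{if no $J$ has a hidden eigenvalue},\\[2mm]2,&\text{if some $J$ has a hidden eigenvalue in }\mathrm i\mathbf R\setminus\{0\},\\[1mm]1,&\text{otherwise.}\end{cases}$$
For $v=[\xi;\eta]$, induction on $j$ shows that
$$(M_J^lv)_y=0\ \ (0\le l\le j)\iff\eta=0\ \text{ and }\ A_JH_J^l\xi=0\ \ (0\le l<j).\tag{9}$$

## 2 Global Complexity

In this section $K=\mathbf R^n_+$. An *interval* is a finite set of consecutive integers. A vector sequence $Z^k$ is *$\Gamma$-dominated* on an interval if, for one coordinate $i$ and one sign, $|Z^k|\le\pm\Gamma Z_i^k$ throughout it. Note that $Z$ is $3$-dominated on any interval where $|Z^k-Z^l|\le|Z^l|/2$ for a fixed $l$. The first three lemmas hold for arbitrary positive steps $h_k$.

**Lemma 1** Let $\Gamma\ge1$, and let $\mathcal I$ be an interval with $\sum_{\mathcal I}h_k\le\Gamma$. Suppose that $[Z;V]$ is $\Gamma$-dominated on $\mathcal I$ and
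$$|Z^{k+1}-Z^k-h_kV^k|\le\Gamma h_k|Z^k|\qquad(k,k+1\in\mathcal I).\tag{10}$$
Then, with $\Gamma'$ depending only on $\Gamma$:

(i) $\mathcal I$ splits into at most $\Gamma'$ intervals on each of which $Z$ is $\Gamma'$-dominated;

(ii) for $\eta,\eta',\delta>0$, at most $\Gamma'(1+\eta/(\eta'\delta))$ indices satisfy $|Z^k|\le\eta$, $|[Z^k;V^k]|\ge\eta'$ and $h_k\ge\delta$.

**Proof** If the dominating coordinate belongs to $Z$, then (i) is trivial. In (ii) there are at most $\Gamma/\delta$ indices, and none unless $\eta'\le\Gamma\eta$.

Otherwise we may assume that $|[Z^k;V^k]|\le\Gamma V_i^k$. Put $\Gamma_1=\Gamma+\Gamma^2$. After a bounded number of cuts, we may assume that $t_k$ varies by at most $1/(2\Gamma\Gamma_1)$ on $\mathcal I$. Let $a=|Z^{k_0}|$ be the minimum of $|Z^k|$. Define a nondecreasing sequence by $s_{k_0}=0$ and $s_{k+1}-s_k=h_kV_i^k$. From (10),
$$|Z^k-Z^l|\le\Gamma_1|s_k-s_l|.$$
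In particular, $|Z^l|\le a+\Gamma_1|s_k|$ for $l$ between $k_0$ and $k$. Summing the $i$th coordinate of (10) now gives
$$|Z_i^k-Z_i^{k_0}-s_k|\le(a+|s_k|)/2.$$

On each of the two intervals where $|s_k|>6a$, it follows that $\operatorname{sign}(s_k)Z_i^k\ge|s_k|/4$ and $|Z^k|\le(1+\Gamma_1)|s_k|$. So $Z$ is dominated there. On the remaining interval $Z$ vanishes if $a=0$. If $a>0$, cut it into at most $24\Gamma_1+1$ intervals on which $s_k$ varies by at most $a/(2\Gamma_1)$. On each of these $Z$ is $3$-dominated. This proves (i).

In all cases $|s_k|\le6|Z^k|$. An index counted in (ii) therefore has $|s_k|\le6\eta$ and $s_{k+1}-s_k\ge\delta\eta'/\Gamma$. This proves (ii). ∎

**Lemma 2** Let $L$ and $Q$ be matrices, $j\ge1$, and $\sum_{\mathcal I}h_k\le\Gamma$. Suppose that on $\mathcal I$
$$w^{k+1}=w^k-h_k(Lw^k+p^k),\qquad|p^k|\le\Gamma|Qw^k|.$$
Then, with $\Gamma'$ depending only on $L,Q,j,\Gamma$:

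(i) $\mathcal I$ splits into at most $\Gamma'$ intervals on each of which $Qw$ is $\Gamma'$-dominated;

(ii) if $\bigcap_{l=0}^j\ker(QL^l)=\{0\}$, at most $\Gamma'(1+(\eta/\eta')^{1/j}/\delta)$ indices satisfy $|Qw^k|\le\eta$, $|w^k|\ge\eta'$ and $h_k\ge\delta$.

**Proof** Let $Z_l=[Qw;Q(-L)w;\dots;Q(-L)^lw]$, and let $V_l$ be the same vector with $-Lw$ in place of $w$. The pair $Z_l,V_l$ satisfies (10) with a suitable constant, and $[Z_l;V_l]$ has the same entries as $Z_{l+1}$.

For $l=\max(j,\dim w)$, the Cayley–Hamilton theorem gives $|Z_l^{k+1}-Z_l^k|=O(h_k|Z_l^k|)$. Hence this $Z_l$ is $3$-dominated on every interval where $t_k$ varies little enough. Downward induction on $l$ with Lemma 1(i) gives a bounded splitting for every $Z_l$. The case $l=0$ is (i).

In (ii) we have $|Z_j|\ge\gamma|w|$ for some $\gamma>0$. Put $\eta_l=\eta^{1-l/j}(\gamma\eta')^{l/j}$. Each counted index has $|Z_0|\le\eta_0$ and $|Z_j|\ge\eta_j$. So it has $|Z_l|\le\eta_l$ and $|Z_{l+1}|\ge\eta_{l+1}$ for some $l<j$. Apply Lemma 1(ii) on each interval of the splitting for $Z_{l+1}$. ∎

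We shall compare the algorithm with the projected Euler sequence that uses the same steps:
$$z^{k+1}=P_\Omega[z^k-h_kw^k],\qquad w^k=\Phi(z^k),\qquad z^k\in\Omega.\tag{11}$$
Coordinate $i$ is *free* on an interval if $z_i^{k+1}=z_i^k-h_kw_i^k$ throughout. A coordinate $i\le n$ is *bound* if $z_i^k=0$ and $w_i^k\ge0$ throughout. An interval is *facial* if, for some $J$, the $x$-coordinates in $J$ are free and the others are bound. The $y$-coordinates are always free. On a facial interval, $v^k=[w_J^k;w_y^k]$ satisfies
$$v^{k+1}=v^k-h_kM_Jv^k.\tag{12}$$

**Lemma 3** If $\sum_{\mathcal I}h_k\le33$, then $\mathcal I$ consists of at most $C$ facial intervals and at most $C$ further indices.

**Proof** Suppose that on some interval every coordinate outside a nonempty set $U\subset\{1,\dots,n\}$ is known to be free or bound. Let $P$ be the coordinate projection onto the free ones. Since $|z_i^{k+1}-z_i^k|\le h_k|w_i^k|$, Lemma 2(i) applies with $L=MP$ and $Qw=w_U$. It gives boundedly many subintervals, on each of which some $w_i$ with $i\in U$ keeps its sign.

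If $w_i\le0$, then $i$ is free. If $w_i\ge0$, then $i$ is free before the first index with $z_i^k<h_kw_i^k$ and bound after it, and we set that index aside. In both cases $U$ shrinks. Induction on $|U|$ completes the proof. ∎

Divide the run of the algorithm into consecutive *stages*. A stage that begins at $k_0$ has *scale* $\sigma=|e^{k_0}|$. It consists of the indices $k_0\le k<k_1$, where $k_1$ is the first later index with
$$t_{k_1}-t_{k_0}\ge1\quad\text{or}\quad|e^{k_1}|\le\sigma/2.$$
The stage is *long* if the first condition holds. By (5), its steps sum to at most $33$. In each stage we restart (11) from $z^{k_0}=u^{k_0}$.

**Lemma 4** For $k_0\le k\le k_1$,
$$|e^k|\le C\sigma,\qquad|u^k-z^k|\le C\sigma/\mu.\tag{13}$$
If $\mu$ is large enough, then on each facial interval of the stage $|v^k|\ge\sigma/4$ for all but $C$ indices.

**Proof** In one step $\Phi(u^k)$ changes by at most $Ch_k|e^k|$. By (4),
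$$|x_i^{k+1}-(x_i^k-h_kg_i^k)_+|\le Ch_k|e^k|/\mu.\tag{14}$$
We always have $|e_i^k|\le|\Phi_i(u^k)|$. So if $e_i^k=\Phi_i(u^k)$, then $|e_i^{k+1}|\le|e_i^k|+Ch_k|e^k|$. Otherwise $0\le g_i^k=\mu x_i^k<\Phi_i(u^k)$, and
$$-Ch_k|e^k|\le g_i^{k+1}\le\mu x_i^{k+1}\le g_i^k+Ch_k|e^k|.\tag{15}$$
Thus $|e^{k+1}|\le(1+Ch_k)|e^k|$, which gives the first bound.

Let $S_k=C\sum_{l=k_0}^{k-1}h_l(|u^l-z^l|+\sigma/\mu)$. We claim that
$$-S_k\le u_i^k-z_i^k\le S_k+C\sigma/\mu.$$
For the $y$-coordinates this follows from (4). For $i\le n$ we use induction, (14), and the fact that $(\cdot)_+$ is increasing and nonexpansive. The left inequality propagates because $g_i^k\le\Phi_i(u^k)$. The right one propagates when $g_i^k=\Phi_i(u^k)$. In the other case it follows from $z_i^{k+1}\ge0$ and (15). The discrete Gronwall inequality now gives the second bound.

Finally, let $i$ be bound on a facial interval and put $p_k=\mu x_i^k$. By (13), $0\le p_k\le C\sigma$ and $g_i^k\ge-C\sigma/\mu$. Since $g_i^k\le p_k$ and $\mu h_k\ge\tau/9$, (14) gives
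$$p_{k+1}\le p_k-\tfrac\tau9(g_i^k)_++Ch_k\sigma.$$
Hence $\sum_k(g_i^k)_+\le C\sigma$. For large $\mu$ and all but $C$ indices, every bound coordinate therefore has $|g_i^k|<\sigma/2$. As $|e^k|>\sigma/2$, some free coordinate then has $|\Phi_i(u^k)|>\sigma/2$. By (13), $|v^k|\ge\sigma/4$. ∎

This brings us to the main result.

**Theorem 1** Let $K=\mathbf R^n_+$, let $H$ be positive semidefinite, and let $\Omega^*\ne\emptyset$. For every bounded set of starting points there is $C$ such that
$$N_\mu(u^0,\varepsilon)\le C\mu^\alpha\log(2/\varepsilon)\qquad(\mu\ge\mu_0,\ 0<\varepsilon\le1).$$

**Proof** By (8) we may assume that $\alpha\le1$ and that $\mu$ is large. It suffices to prove two statements.

(A) Every stage has at most $C\mu^\alpha$ indices.

(B) A long stage reduces $\|u^k-u^*\|^2$ by at least $\sigma^2/C$, where $u^*$ is the solution nearest to $u^{k_0}$.

Indeed, consider the stages that begin with $D_{k_0}>\varepsilon$. By (B) and (7), at most $C\log(2/\varepsilon)$ of them are long. The scale starts below $C$ and stays above $\varepsilon/C$. It grows by at most a factor $C$ in a long stage, and is at least halved in any other. So there are at most $C\log(2/\varepsilon)$ such stages in all.

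*The case $\alpha<1$.* Consider the indices of a stage with $\delta\le h_k<2\delta$, where $\delta\le32$. By (5) and (13), they satisfy $1/\mu\le C\delta$ and $|r^k|\le C\sigma\sqrt\delta$. Hence $|w_y^k|\le C\sigma\sqrt\delta$.

On each facial interval, apply Lemma 2(ii) to (12) with $Qv=v_y$, $j=\nu$, $\eta=C\sigma\sqrt\delta$ and $\eta'=\sigma/4$. The kernel condition holds by (9). Together with Lemmas 3 and 4, this gives
$$\#\{k\text{ in the stage}\mid\delta\le h_k<2\delta\}\le C\delta^{-\alpha}.\tag{16}$$
Summing over dyadic $\delta\ge1/(C\mu)$ proves (A). By (16), the steps smaller than $\delta_0$ sum to at most $C\delta_0^{1-\alpha}$, which is less than $1$ for a small fixed $\delta_0$. So a long stage contains a step $h_k\ge\delta_0$, and (6) gives (B).

*The case $\alpha=1$.* Statement (A) follows from $h_k\ge\tau/(9\mu)$. If (B) fails, there is a sequence of long stages in which the reduction is $o(\sigma^2)$. By (6) and (5), along this sequence
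$$\max h_k\to0,\qquad\mu\to\infty,\qquad\max|r^k|/\sigma\to0.$$
By Lemma 3, each of these stages eventually contains a facial interval whose steps sum to at least a fixed $2\theta>0$. We may assume that $J$ is the same for all of them.

On that interval, let $\zeta^k$ be the free part of $(z^k-u^*)/\sigma$. The bound part is constant. By (6), (7) and (13), $\zeta^k$ is bounded and $\|\zeta^k\|^2$ varies by $o(1)$. Moreover,
$$\zeta^{k+1}=\zeta^k-h_kv^k/\sigma,\qquad v^k/\sigma=M_J\zeta^k+\beta,$$
with $\beta$ independent of $k$. Summing the first relation shows that $\beta$ stays bounded.

A subsequence of these Euler polygons therefore converges on $[0,\theta]$ to a solution of an equation $\zeta'=-v$, $v=M_J\zeta+\beta$. In the limit $\|\zeta(t)\|$ is constant and $v_y(t)=0$, while $v\not\equiv0$ by Lemma 4. By analyticity, both identities hold for all real $t$.

Thus $v=[\xi;0]$ is bounded on $\mathbf R$, and $v'=-M_Jv$ gives $A_J\xi=0$ and $\xi'=-H_J\xi$. It follows that $\xi(t)$ is a finite sum $\sum_\omega e^{-\mathrm i\omega t}\xi_\omega$ over real $\omega$, with $H_J\xi_\omega=\mathrm i\omega\xi_\omega$ and $A_J\xi_\omega=0$. Since $\zeta$ is bounded, $\xi_0=0$. So $J$ has a hidden eigenvalue in $\mathrm i\mathbf R\setminus\{0\}$, contrary to $\alpha=1$. ∎

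**Theorem 2** Let $K=\mathbf R^n_+$ and let $H$ be positive semidefinite. Assume that $H$ is positive definite or that $\{x\ge0\mid Ax=0\}=\{0\}$. Then there are $b,c$ with $\Omega^*\ne\emptyset$, a point $u^0\in\Omega$ and $\varepsilon>0$ such that
$$N_\mu(u^0,\varepsilon)\ge\mu^\alpha/C\quad\text{for all large }\mu.$$

**Proof** Under the assumption, (1) is solvable whenever $S\ne\emptyset$. Multipliers exist because $S$ is polyhedral. Let $\mathbf 1_J$ denote the indicator vector of $J$.

*The case $\alpha\le1$.* Choose $J$ and a real $\xi$ with $|\xi|=1$ and $A_JH_J^l\xi=0$ for $0\le l<\nu-1$. If $\alpha=1$, we can require this for all $l$. Take $u^0=[\mathbf 1_J;0]$ and $b=A\mathbf 1_J$. Choose $c$ so that $\Phi_J(u^0)=\xi$ and $\Phi_i(u^0)=1$ for the other $i\le n$. Then $u^0\notin\Omega^*$.

We have $\|u^k-u^0\|\le Ct_k$. So there are $\theta,\varepsilon>0$ such that, for large $\mu$, all indices with $t_k\le\theta$ have the following properties: $D_k>\varepsilon$, the index lies in the first stage, and
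$$v^k=\prod_{l<k}(I-h_lM_J)[\xi;0].$$
When the product is expanded, the coefficient of $M_J^l$ is at most $t_k^l/l!$ in modulus.

If $\alpha<1$, then (9) gives $|v_y^k|\le Ct_k^\nu$. By (13) and (5),
$$h_k\le C(1/\mu+t_k^{2\nu}).$$
Hence $h_k\le C/\mu$ as long as $t_k\le\mu^{-1/(2\nu)}$, and this lasts for at least $\mu^\alpha/C$ iterations. If $\alpha=1$, then $v_y^k=0$. So $h_k\le C/\mu$ as long as $t_k\le\theta$, which lasts for at least $\mu/C$ iterations.

*The case $\alpha=2$.* Let $H_J\xi=\mathrm i\omega\xi$ and $A_J\xi=0$, with $\omega\ne0$ real and $\xi\ne0$. Positive semidefiniteness gives $(H_J+H_J^T)\xi=0$, so $\bar\xi^TG_J=\mathrm i\omega\bar\xi^T$. Take $u^*=[\mathbf 1_J;0]$ and $b=A\mathbf 1_J$, and choose $c$ with $\Phi_x(u^*)=\mathbf 1_{J^c}$. Then $u^*\in\Omega^*$. Obtain $u^0$ from $u^*$ by adding $\beta\operatorname{Re}\xi$ to the coordinates in $J$, where $\beta>0$ is small.

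By (6), $\|u^k-u^*\|\le C\beta$ and $\sum h_k^2\|e^k\|^2\le C\beta^2$. Thus both projections are inactive on $J$, and $\Phi_i(u^k)\ge1/2$ for $i\in J^c$. Put $p_k=\mu|x^k_{J^c}|$, so that $p_0=0$. While $p_k\le1/2$, we have $g^k_{J^c}=\mu x^k_{J^c}$, and (14) gives
$$p_{k+1}\le(1-\tau/9)p_k+Ch_k\|e^k\|.$$
By induction $p_k\le C\beta\le1/2$ for all $k$. The same recursion gives $\sum p_k^2\le C$.

Now fix $\beta$ and put $a_k=\bar\xi^T(x^k-x^*)_J$, so that $a_0\ne0$. Then $\bar\xi^T\Phi_J(u^k)=\mathrm i\omega a_k+O(p_k/\mu)$. By (4),
$$a_{k+1}=\big(1-h_k(\mathrm i\omega+\omega^2/\mu)\big)a_k+O(h_kp_k/\mu).\tag{17}$$
For every real $h_k$, the factor in (17) has modulus at least $(1+\omega^2/\mu^2)^{-1/2}$.

Let $\mu$ be large, and let $k'$ be the first index with $|a_{k'}|\le|a_0|/2$. For $k<k'$ we have $\|e^k\|\ge\|\Phi_J(u^k)\|\ge1/C$. Since $\Phi_J$ vanishes at all solutions near $u^*$, this gives $D_k>\varepsilon$ for a fixed $\varepsilon$. It also gives $\sum_{k<k'}h_k^2\le C$. By (17) and the Cauchy–Schwarz inequality,
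$$|a_0|/2\ge(1+\omega^2/\mu^2)^{-k'/2}|a_0|-C/\mu.$$
Hence $k'\ge\mu^2/C$. ∎

## 3 Typical Starting Points

Let $K=\mathbf R^n$. As $\mu\to\infty$, the algorithm tends to
$$u^{k+1}=u^k-\tau\frac{\|Ax^k-b\|^2}{\|\Phi(u^k)\|^2}\,\Phi(u^k).\tag{18}$$
This iteration has a stepsize of Polyak's form and needs no norm estimate or line search. However, every point with $Ax=b$ is a fixed point of it. We say that the problem has an *undamped oscillation* if $J=\{1,\dots,n\}$ has a hidden eigenvalue in $\mathrm i\mathbf R\setminus\{0\}$.

**Theorem 3** Let $K=\mathbf R^n$, let $H$ be positive semidefinite, and let $\Omega^*\ne\emptyset$.

(a) Suppose that $\operatorname{rank}A\ge2$ and there is no undamped oscillation. Then, for almost every $u^0$, iteration (18) converges to a solution, and $\sup_{\mu\ge\mu_0}N_\mu(u^0,\varepsilon)<\infty$ for every $\varepsilon$.

(b) If $\operatorname{rank}A=1$, there are $\varepsilon>0$ and a nonempty open set of starting points on which $N_\mu\ge\sqrt\mu/C$ for large $\mu$.

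(c) If there is an undamped oscillation, then for almost every $u^0$ there is $\varepsilon>0$ with $N_\mu(u^0,\varepsilon)\ge\mu^2/C$.

**Proof** (a) Since $M$ is positive semidefinite, its range $W$ equals $(\ker M)^\perp$. Fix $u^*\in\Omega^*$, and let $v$ be the projection of $u-u^*$ onto $W$. Then $r=Ax-b=Rv$, where $Rv=(Mv)_y$ has rank equal to $\operatorname{rank}A$ on $W$. Iteration (18) changes only $v$, through the map
$$T(v)=v-h(v)Mv,\qquad h(v)=\tau\|Rv\|^2/\|Mv\|^2.$$
From $v^TMv\ge\|Rv\|^2$ we get
$$\|T(v)\|^2\le\|v\|^2-\tfrac{2-\tau}{\tau}h(v)^2\|Mv\|^2.\tag{19}$$

The eigenvalues of $M$ on $W$ have positive real part. Indeed, $M$ is injective on $W$. If $M[\xi;\eta]=\mathrm i\omega[\xi;\eta]$ with real $\omega\ne0$, the real part of the quadratic form gives $A\xi=0$. Then $\eta=0$ and $H\xi=\mathrm i\omega\xi$, so $\xi=0$.

Suppose that an orbit does not tend to $0$. Then $\sum h_k^2<\infty$ by (19). For large $k$, a quadratic Lyapunov function for $-M$ decreases by a factor $1-h_k/C$ in each step, so $\sum h_k<\infty$. The orbit therefore converges to a nonzero point of $\Sigma=W\cap\ker R$. We show that such orbits start from a null set.

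The subspace $\Sigma$ is null, and it is nontrivial because $M[0;y]=[-A^Ty;0]$. The map $T$ is analytic on the connected set $W\setminus\{0\}$, and $DT=I$ on $\Sigma\setminus\{0\}$. So $\det DT\ne0$ almost everywhere, and preimages of null sets are null. In particular, almost no orbit meets $\Sigma$.

By a countable covering, it remains to show that each point of $\Sigma\setminus\{0\}$ is the centre of an open ball $U$ for which
$$X=\Big\{v\ \Big|\ T^k(v)\in U\setminus\Sigma\text{ for all }k\ge0,\ \ \sum_kh(T^k(v))<\infty\Big\}$$
is null. Near such a point,
$$DT=I-hM-Mv\,\nabla h^T,\qquad\nabla h=2\tau R^Tr/\|Mv\|^2+O(\|r\|^2).$$
Hence $\det DT(v)$ and $\|RT(v)\|^2/\|r\|^2$ have the same expansion,
$$1-2\tau\,\frac{r^TRMv}{\|Mv\|^2}+O(\|r\|^2).$$
So we may choose $U$ such that $T$ is injective on $U$ and, on $U\setminus\Sigma$,
$$\det DT(v)\ge e^{-Ch(v)}\frac{\|RT(v)\|^2}{\|r\|^2},\qquad\frac1{\|RT(v)\|}\le\frac1{\|r\|}+C.\tag{20}$$
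Here and in the rest of this argument, constants may depend on the chosen sets. The second inequality gives $\sum_k\|RT^k(v)\|=\infty$ for $v\in X$.

Suppose that $X$ has positive measure. Then there are $s>0$ and a set $Y\subset X$ of positive measure on which $\sum_kh(T^k(v))\le s$, $\|v\|-\|T(v)\|\ge1/s$, and $\|v\|$ varies by less than $1/s$. By (19), $T^k(Y)\cap Y=\emptyset$ for $k\ge1$. By injectivity, the sets $T^k(Y)$ are pairwise disjoint. The first inequality in (20) telescopes, and a change of variables gives
$$\int_U\frac{dv}{\|Rv\|}\ge\sum_k\int_Y\frac{\det DT^k(v)}{\|RT^k(v)\|}\,dv\ge\frac1C\int_Y\sum_k\|RT^k(v)\|\,dv=\infty.$$
The left side is finite because $\operatorname{rank}R\ge2$. This is a contradiction.

Thus almost every orbit of (18) converges to a solution without reaching $\Omega^*$ in finitely many steps. Choose $k$ such that its $k$th point is at distance less than $\varepsilon$ from $\Omega^*$. Off $\Omega^*$, the step (3) is continuous in $(u,1/\mu)$ up to $1/\mu=0$. So $N_\mu\le k$ for large $\mu$, and (8) covers the remaining $\mu$.

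(b) By varying $y$, choose $\hat u$ with $A\hat x=b$ and $A\Phi_x(\hat u)\ne0$. Identify the range of $A$ with $\mathbf R$ so that $A\Phi_x(\hat u)>0$. Let $U$ be a small ball around $\hat u$ at positive distance from $\Omega^*$. For $u^k\in U$ and large $\mu$, (4) and (5) give
$$h_k/C\le r^k-r^{k+1}\le C\big(1/\mu+(r^k)^2\big).$$
Start close to $\hat u$, with $r^0$ in a small interval of positive numbers bounded away from $0$. The left inequality gives $t_k\le Cr^0$, so the iterates stay in $U$ while $r^k\ge0$. By the right inequality, the first $r^k$ below $2\mu^{-1/2}$ is at least $\mu^{-1/2}$. At least $\sqrt\mu/C$ further steps are then needed to reach $0$.

(c) Now (17) holds without the error term. The affine function $a=\bar\xi^T(x-x^*)$ vanishes on $\Omega^*$ and is nonzero almost everywhere. Halving $|a|$ takes at least $\mu^2/C$ steps. ∎

## 4 Examples

Let $K=\mathbf R^n_+$. The test problem of [1] has $A=(1,\dots,1)$ and an upper triangular $H$, with $1$ on the diagonal and $2$ above it. Every $H_J$ has the same form. Its only eigenvectors are the multiples of the first unit vector, and these are not in $\ker A_J$. As $A$ has one row, $\nu=n$.

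For general matrices, counting rows gives $\nu\ge\lceil n/m\rceil$. For each $J$, the condition $\bigcap_{l<\lceil n/m\rceil}\ker(A_JH_J^l)=\{0\}$ fails only on an algebraic set. This set is proper, as one sees by letting $A_J$ read the first $\min(m,|J|)$ coordinates and $H_J$ shift the coordinates by $m$. So $\nu=\lceil n/m\rceil$ for almost every pair.

The rock-paper-scissors matrix is a skew-symmetric circulant. Its eigenvectors for $\pm\mathrm i\sqrt3$ have coordinate sum zero.

**Table 1** Exact worst-case exponents, by Theorems 1 and 2

| $H$ | $A$ | $\alpha$ |
|---|---|---|
| test matrix of [1] | $(1,\dots,1)$ | $1-1/(2n)$ |
| generic positive definite | generic $m\times n$ | $1-1/(2\lceil n/m\rceil)$ |
| $0$ or $I$, with $n\ge2$ | $(1,\dots,1)$ | $1$ |
| rock-paper-scissors | $(1,1,1)$ | $2$ |

The worst case is taken over $b$, $c$ and $u^0$. We claim no lower bound for the particular vectors used in [1].

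## 5 Conclusion

The stepsize of Pu's method is of order $1/\mu$ only near the set $Ax=b$. The cost of a large $\mu$ is therefore decided by how long the iterates can stay near that set. On the orthant this gives the exponents $1-1/(2\nu)$, $1$ and $2$, which are sharp when $H$ is positive definite or $S$ is bounded. Our constants depend on the data and the dimension, so the results describe growth in $\mu$ for a fixed problem. It remains open whether Theorem 3(a) has an analogue on the orthant, where the projection can send sets of positive measure into faces.
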